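# Sharp Bounds on the Head Complexity of Polynomial Threshold Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The head complexity $H^*(f)$ of a Boolean function is the number of heads that a one-layer, attention-only transformer needs to represent it. Viswanathan, Dimitrov, Rocca and Sirikonda proved that $H^*(f)$ is at least the threshold degree of $f$, with equality for symmetric functions. They also found a ten-bit function of threshold degree 2 that needs at least 3 heads. We determine how far apart the two quantities can be. For $3\le d=o(n)$, the largest head complexity of an $n$-bit function of threshold degree at most $d$ is
$$(1+o(1))\,\frac{1}{2n}\binom nd ,$$
and almost every such function attains this value. Throughout the range $2\le d\le(\frac12-\varepsilon)n$, the maximum is $\Theta_\varepsilon\big(\binom nd/n\big)$. The main step is a construction in which each head accounts for $(2-o(1))n$ coefficients of an arbitrary polynomial, where the earlier construction spends one head on each coefficient. We also give an explicit function of threshold degree 2 that needs $\Omega(n/\log n)$ heads, which is within a logarithmic factor of the maximum.

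**Keywords:** multi-head attention, expressivity, threshold degree, border rank.

## 1 Introduction

Mechanistic interpretability often takes the attention head as its unit of analysis [8]. When a computation is spread over several heads, one would like to know whether the architecture forced this. Head complexity makes the question precise for one layer and a Boolean target. It is easiest to use when it can be estimated from a familiar property of the target, without searching over weights.

Threshold degree is the natural candidate. Viswanathan et al. [15] show that it bounds head complexity from below and gives the exact value for symmetric functions. Their ten-bit example shows that the bound can be strict. It does not show how large the gap can be, or whether a gap is typical.

**Related work.** Hsu [10] proved a linear lower bound on the head count for parity. Hsu and Xu [11] characterized symmetric functions in a model without positional embeddings. Rajaraman, Sundaram and Tesfaye [14] proved that $2^n$ heads suffice for every function, using one head per monomial, and that almost all functions need $\Omega(2^n/n^2)$ heads. The universal upper bound in [15] is $2^n-1$. Our lower bound uses the counting method of [14] and the enumeration of polynomial threshold functions in [2, 3]. Our upper bound adapts an argument of Blomenhofer and Casarotti [6] on secant varieties. Appendix A gives a detailed comparison.

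These results leave the following question open.

> If an $n$-bit function has threshold degree $d$, how many attention heads can it require?

We answer it asymptotically for $3\le d=o(n)$, and up to a constant factor for $2\le d\le(\frac12-\varepsilon)n$.

## 2 Research Result

**Setup.** We use the model of [15]. Bit $x_i$ is embedded as $\mathbf u_i=\mathbf e_{x_i}+\mathbf p_i$, and a final query token has a fixed embedding $\mathbf u_q$. With $H$ heads, the output at the query position is
$$\mathbf h_q(x)=\mathbf u_q+\sum_{h=1}^H W_O^{(h)}\,\frac{\sum_i \exp\langle W_K^{(h)}\mathbf u_i,W_Q^{(h)}\mathbf u_q\rangle\,W_V^{(h)}\mathbf u_i}{\sum_i \exp\langle W_K^{(h)}\mathbf u_i,W_Q^{(h)}\mathbf u_q\rangle},$$
where $i$ runs over all $n+1$ positions. The *score* is $S(x)=\langle\mathbf w,\mathbf h_q(x)\rangle-\tau$. The model represents $f:\{0,1\}^n\to\{0,1\}$ if $S(x)>0$ exactly when $f(x)=1$. Parameters are real and dimensions are unrestricted. The least possible $H$ is $H^*(f)$.

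The threshold degree $\deg_\pm(f)$ is the least degree of a real polynomial that is positive exactly on $f^{-1}(1)$.

We work through the normal form of [15, Theorem 1]. It states that the scores of $H$-head models are exactly the functions
$$S(x)=c+\sum_{h=1}^H\frac{A_h^\top x+a_h}{C_h^\top x+c_h}\tag{1}$$
in which every summand, called an *atom*, satisfies three conditions:

1. Its denominator is positive on the cube.
2. The entries of $C_h$ are all positive, all negative, or all zero.
3. If $C_h=0$, the entries of $A_h$ are all positive, all negative, or all zero.

### 2.1 Characterizing the Gap to Threshold Degree

**Definition 1 (Head complexity at degree $d$).** For $1\le d\le n$, let
$$M(n,d)=\max\{H^*(f)\;:\;f:\{0,1\}^n\to\{0,1\},\ \deg_\pm(f)\le d\}.$$
We write
$$m=\sum_{j=0}^d\binom nj,\qquad \kappa=1-\frac{\log_2 m}{n}.$$

Thus $m$ is the number of coefficients of a multilinear polynomial of degree at most $d$.

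**Theorem 1 (Head complexity versus threshold degree).** *As $n\to\infty$, uniformly in $3\le d\le n$,*
$$(\kappa-o(1))\,\frac{m}{2n}\;\le\;M(n,d)\;\le\;(1+o(1))\,\frac{m}{2n}.$$
*The lower bound holds for $H^*(f)$ for all but a $2^{-n}$ fraction of the functions of threshold degree at most $d$. In addition, $M(n,d)\le m/n+dn$ for all $1\le d\le n$.*

**Corollary 1 (Sharp asymptotics).** *If $3\le d=o(n)$, then*
$$M(n,d)=(1+o(1))\,\frac1{2n}\binom nd,$$
*and almost every function of threshold degree at most $d$ has this head complexity. For every fixed $\varepsilon>0$ and all $2\le d\le(\frac12-\varepsilon)n$, we have $M(n,d)=\Theta_\varepsilon\big(\binom nd/n\big)$.*

For fixed $d\ge3$ the maximum is asymptotic to $n^{d-1}/(2\cdot d!)$. For example, $(1+o(1))n^2/12$ heads suffice for every cubic threshold function and are necessary for almost all of them. At the other end, $d=n$ gives $H^*(f)\le(1+o(1))2^{n-1}/n$ for every Boolean function.

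**Lower bound.** After normalization, an atom has $2n$ parameters. Warren's theorem then shows that $H$ heads represent at most $2^{2n^2H+n}$ functions. There are at least $2^{(\kappa-o(1))nm}$ functions of threshold degree at most $d$. Appendix B.6 compares the two counts.

**Upper bound.** We show that $(1+o(1))m/(2n)$ heads approximate *every* polynomial of degree at most $d$ arbitrarily well on the cube. Appendices B.1–B.5 contain the proof.

#### 2.1.1 Why one head accounts for $2n$ coefficients

Let $a$ and $y$ be linear forms, where $y$ has positive coefficients. Expanding the atom $a/(1+\epsilon y)$ in $\epsilon$ produces the term $a\,y^{j-1}$. The terms of lower degree can be cancelled by heads that serve those lower degrees. The task is therefore to write the degree-$j$ part of a polynomial as a limit of short sums $\sum_h a_hy_h^{j-1}$.

If the $y_h$ are fixed, this is a linear problem in the numerators $a_h$. Generic choices of the $y_h$ are almost independent, so each head accounts for about $n$ coefficients.

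The other $n$ must come from the denominators, which enter nonlinearly and must remain real and positive. We arrange the heads in blocks whose contributions cancel exactly. Perturbing the numerators and denominators of a block then produces a whole linear space of limits, of dimension almost $2n$ per head. Generic blocks are again almost independent.

### 2.2 Separation at Threshold Degree Two

The example in [15] has threshold degree 2. At this degree the largest gap is linear in $n$, and a simple function nearly attains it. For $\mathbf a,\mathbf b\in\{0,1\}^k$, define
$$\mathrm{INT}_k(\mathbf a,\mathbf b)=1\iff\sum_{i=1}^k a_ib_i>0 .$$

**Theorem 2 (Quadratic threshold functions).** *We have*
$$\left(\tfrac14-o(1)\right)n\le M(n,2)\le\lfloor n/2\rfloor+2 .$$
*For every $k\ge2$,*
$$\deg_\pm(\mathrm{INT}_k)=2\qquad\text{and}\qquad H^*(\mathrm{INT}_k)\ge\frac{k}{2\log_2(2ek)} .$$

The proof is in Appendix B.7.

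## 3 Meta-Analysis

### 3.1 Verification

The proofs have not been machine-checked. Apart from standard estimates for binomial sums, they rely on three cited results: the normal form (1), Warren's bound, and the count of polynomial threshold functions. The last two are stated in Appendix B.6 and are used only for lower bounds.

### 3.2 Significance of result

The equality $H^*(f)=\deg_\pm(f)$ for symmetric functions is far from typical. For $3\le d=o(n)$, the head complexity of a typical function of threshold degree $d$ is the number of coefficients of its polynomial divided by the $2n$ parameters of a head.

The bounds also hold in the model of [14], which allows an arbitrary embedding for each token–position pair. Scores in that model have the form (1) with positive denominators, and our lower bounds use nothing else. Our constructions use additive embeddings. In the range $3\le d=o(n)$, the more general embeddings therefore save only a vanishing fraction of the heads, both in the worst case and typically.

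### 3.3 Limitations

**Remaining gaps.** At $d=2$ our bounds differ by a factor of two. When $d/n$ tends to a constant in $(0,\frac12)$, they differ by the constant factor $1/\kappa$. For unrestricted functions, a factor of order $n$ remains between our upper bound and the lower bound of [14].

**Explicitness and precision.** Our superlinear lower bounds come from counting and do not name a hard function. The constructions pass to limits in which weights become large, and we do not bound the precision they need.

## 4 Broader Impact

The results give a baseline for the number of heads that a polynomial feature may occupy in one layer. They concern representation in an idealized model and make no claim about what training finds.

## References

[1] H. Abo and N. Vannieuwenhoven. Most secant varieties of tangential varieties to Veronese varieties are nondefective. arXiv:1510.02029.

[2] M. Anthony. Logarithmic asymptotics for polynomial threshold functions. arXiv:2610.34378, 2026.

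[3] P. Baldi and R. Vershynin. Polynomial threshold functions, hyperplane arrangements, and random tensors. arXiv:1803.10868.

[4] D. Bini, M. Capovani, F. Romani and G. Lotti. $O(n^{2.7799})$ complexity for $n\times n$ approximate matrix multiplication. *Information Processing Letters* 8, 1979.

[5] G. Blekherman and Z. Teitler. On maximum, typical and generic ranks. *Mathematische Annalen* 362, 2015.

[6] A. Taveira Blomenhofer and A. Casarotti. Nondefectivity of invariant secant varieties. arXiv:2312.12335.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.

[8] N. Elhage et al. A mathematical framework for transformer circuits. *Transformer Circuits Thread*, 2021.

[9] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.

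[10] D. Hsu. Lower bounds for one-layer transformers that compute parity. arXiv:2605.12171, 2026.

[11] D. Hsu and M. Xu. Attention-based representations for multi-task computation. arXiv:2608.04243, 2026.

[12] A. Kozachinskiy et al. Strassen attention, split VC dimension and compositionality in transformers. arXiv:2501.19215, 2025.

[13] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society* 133, 1968.

[14] R. Rajaraman, R. Sundaram and A. Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.

[15] K. Viswanathan, P. Dimitrov, S. Rocca and S. Sirikonda. Formally verified autoresearch for analyzing the expressivity of multi-head attention. arXiv:2610.25341, 2026.

## A Relation to Earlier Work

**Head complexity.** The monomial heads of [14, Lemma 2], applied to a sign-representing polynomial, give $M(n,d)\le m$. Theorem 1 improves this by a factor of $(2-o(1))n$ and shows that the improvement is optimal for $3\le d=o(n)$.

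The bound of $2^{O(Hn^2)}$ on the number of $H$-head functions is [14, Theorem 7]. Combined with [2, 3], it already gives the order of our lower bound. We sharpen its parameter count to obtain the constant. The main new result is the matching upper bound.

The lower bound for $\mathrm{INT}_k$ applies the splitting method of [12] to the normal form, with the use of Warren's theorem from [9].

**Sums of powers.** In the ordinary polynomial ring over $\mathbb C$, Abo and Vannieuwenhoven [1] determined how many terms $a\,y^{j-1}$ a generic form needs. We need *every* real squarefree form, with every $y$ positive. The general passage from complex generic rank to real maximum rank [5] loses a factor of two, which is the factor we need to keep. Lemmas 5 and 6 avoid this loss.

Perturbing a sum that cancels is a standard device in border-rank constructions, going back to [4]. Lemma 3 is the stationarity argument of [6, Lemma 3.2], which builds on work of Ådlandsvik and Nenashev. We include a proof in the real, positive form that we need.

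## B Proofs of the Main Results

### B.1 Reduction to Top-Degree Forms

Let $\mathcal P_j$ be the space of functions on $\{0,1\}^n$ of degree at most $j$. Let $\mathcal S_H$ be the closure, in $\mathbb R^{\{0,1\}^n}$, of the set of $H$-head scores. By (1), $\mathcal S_H+\mathcal S_K\subseteq\mathcal S_{H+K}$.

We record top-degree parts in the algebra
$$R=\mathbb R[X_1,\dots,X_n]/(X_1^2,\dots,X_n^2).$$
Its degree-$j$ part $R_j$ has the basis $X^S=\prod_{i\in S}X_i$ with $|S|=j$. We identify $R_1$ with the linear forms on the cube. A linear form is *positive* if all its coefficients are strictly positive.

Taking the degree-$j$ part of the multilinear expansion defines a linear surjection $\pi_j:\mathcal P_j\to R_j$ with kernel $\mathcal P_{j-1}$. It sends a product of $j$ linear forms on the cube to their product in $R$, because a monomial with a repeated variable has degree less than $j$ on the cube.

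Define
$$\mathcal B_j(H)=\overline{\Big\{\sum_{h=1}^H a_hy_h^{j-1}\;:\;a_h,y_h\in R_1,\ y_h\text{ positive}\Big\}}\subseteq R_j .$$
These sets are closed under multiplication by real scalars, and $\mathcal B_j(H)+\mathcal B_j(K)\subseteq\mathcal B_j(H+K)$. Let $\rho_j$ be the least $H$ with $\mathcal B_j(H)=R_j$. It is finite by Lemma 4 below, and $\rho_1=1$.

**Lemma 1 (Degree-by-degree construction).** *We have $\mathcal P_d\subseteq\mathcal S_{\rho_1+\dots+\rho_d}$. Consequently $M(n,d)\le\rho_1+\dots+\rho_d$.*

*Proof.* Constants lie in $\mathcal S_0$. Suppose that $\mathcal P_{j-1}\subseteq\mathcal S_K$, and put $H=\rho_j$. For linear forms $a,y$ with $y$ positive and for $\epsilon>0$, the following identity holds on the cube:
$$\frac{a\,y^{j-1}}{1+\epsilon y}=\frac{(-\epsilon)^{1-j}a}{1+\epsilon y}-(-\epsilon)^{1-j}\sum_{i=0}^{j-2}a\,(-\epsilon y)^i .$$
The first term on the right is an atom, and the second lies in the linear space $\mathcal P_{j-1}$. Hence, for all $G\in\mathcal P_{j-1}$, all $a_h$ and all positive $y_h$,
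$$G+\sum_{h=1}^H\frac{a_hy_h^{j-1}}{1+\epsilon y_h}\in\mathcal S_{K+H}.$$
Letting $\epsilon\to0$ shows that $G+\sum_h a_hy_h^{j-1}\in\mathcal S_{K+H}$. These functions form the preimage under $\pi_j$ of a dense subset of $R_j$, so they are dense in $\mathcal P_j$. Since $\mathcal S_{K+H}$ is closed, it contains $\mathcal P_j$. This completes the induction.

Now let $P\in\mathcal P_d$ be positive exactly on $f^{-1}(1)$. After subtracting a small positive constant, we may assume that $P$ is also strictly negative on $f^{-1}(0)$. Every score close enough to $P$ then represents $f$. ∎

### B.2 Sharing a Denominator

**Lemma 2 (Shared base form).** *Let $j\ge2$, let $y$ be positive, and let $u_i,v_i\in R_1$ be arbitrary. Then*
$$y^{j-2}\sum_{i=1}^r u_iv_i\in\mathcal B_j(r+1).$$
*Moreover, $\rho_2\le\lfloor n/2\rfloor+1$.*

*Proof.* For small $\epsilon>0$ each form $y+\epsilon v_i$ is positive, and
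$$\sum_{i=1}^r u_i\,(y+\epsilon v_i)^{j-1}-\Big(\sum_{i=1}^r u_i\Big)y^{j-1}=\epsilon(j-1)\,y^{j-2}\sum_{i=1}^r u_iv_i+O(\epsilon^2).$$
The left side lies in $\mathcal B_j(r+1)$. Dividing by $\epsilon(j-1)$ and letting $\epsilon\to0$ proves the first claim.

Every element of $R_2$ can be written as $\sum_{i=1}^{n-1}X_iL_i$ with $L_i\in R_1$. Since $X_i^2=0$ in $R$,
$$X_1L_1+X_2L_2=\lim_{\epsilon\to0}\frac{(X_1+\epsilon L_1)^2-(X_2-\epsilon L_2)^2}{2\epsilon}.$$
A difference of two squares is a product of two linear forms. Pairing the terms in this way expresses every element of $R_2$ as a limit of sums of $\lceil(n-1)/2\rceil=\lfloor n/2\rfloor$ products. The first claim with $j=2$ now gives the bound on $\rho_2$. ∎

### B.3 Filling the Space of Forms

Fix $1\le j\le n$ and a set $\mathcal M$ of monomials of degree $j-1$ in $p$ variables. For a tuple $\theta\in R_1^p$, define the subspace
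$$T(\theta)=\sum_{\mu\in\mathcal M}\mu(\theta)\,R_1\subseteq R_j,$$
and let $t=\max_\theta\dim T(\theta)$.

**Lemma 3 (Almost independent subspaces, after [6]).** *Suppose $t\ge1$. There are tuples $\theta^1,\dots,\theta^K$ of positive forms, with $K\le\binom nj/t+t$, such that*
$$T(\theta^1)+\dots+T(\theta^K)=R_j .$$

*Proof.* Choose tuples $\theta^0,\theta^1,\theta^2,\dots$ whose coefficients are positive and jointly algebraically independent over $\mathbb Q$. For a finite index set $E$, put $V_E=\sum_{i\in E}T(\theta^i)$.

The space $V_E$ is the column space of a matrix whose entries are integer polynomials in these coefficients. A minor that is nonzero as a polynomial does not vanish at our choice. Thus, if $|E|=k$, then $\dim V_E$ equals the largest possible dimension $s_k$ of a sum of $k$ spaces $T(\theta)$.

For $E\subseteq\{1,2,\dots\}$ with $|E|=k$, the intersection $I_E=T(\theta^0)\cap V_E$ therefore has dimension
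$$\delta_k=t+s_k-s_{k+1}.$$
Since $I_E$ grows with $E$, we have $0=\delta_0\le\delta_1\le\dots\le t$.

*Claim.* If $\delta_k=\delta_{k+1}>0$, then $s_k=\binom nj$.

Under this hypothesis, $I_E=I_{E\cup\{i\}}$ for every $k$-set $E$ and every $i\ge1$. Exchanging one element of $E$ therefore leaves $I_E$ unchanged, and so
$$I_{\{1,\dots,k\}}=I_{\{k+1,\dots,2k\}}.$$
Let $F$ be the field generated by the coefficients of $\theta^0,\dots,\theta^k$. The space on the left is defined over $F$, so it contains a nonzero vector $v$ with coordinates in $F$.

For variable tuples $\eta^1,\dots,\eta^k$, form the matrix whose columns are $v$ and the generators $\mu(\eta^i)X_e$ of $\sum_iT(\eta^i)$, where $e\in[n]$. Its entries are polynomials over $F$. It has rank $s_k$ at $(\theta^{k+1},\dots,\theta^{2k})$, whose coefficients are algebraically independent over $F$. All its minors of order $s_k+1$ therefore vanish identically. It follows that $v$ belongs to
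$$W=\bigcap\Big\{\sum_{i=1}^kT(\eta^i)\;:\;\eta^i\in R_1^p,\ \dim\sum_{i=1}^kT(\eta^i)=s_k\Big\}.$$

A signed permutation $g$ of the variables is an automorphism of $R$, and $gT(\eta)=T(g\eta)$. Hence $W$ is invariant under signed permutations. Sign changes act on the monomials $X^S$ by distinct characters, so the nonzero space $W$ contains a monomial. Permutations then show that it contains every monomial of degree $j$. Thus $W=R_j$, which proves the claim.

Let $k_0$ be the least index with $\delta_{k_0}>0$. It exists because $s_k$ is bounded. We have $s_{k_0}=k_0t$, so $k_0\le\binom nj/t$. The $t+1$ integers $\delta_{k_0},\dots,\delta_{k_0+t}$ are nondecreasing and lie in $[1,t]$. Hence $\delta_K=\delta_{K+1}>0$ for some $K<k_0+t$, and the claim finishes the proof. ∎

**Lemma 4 (Numerators alone).** *For $1\le j\le n$, we have $\rho_j\le\binom nj/n+n$.*

*Proof.* Take $T(y)=y^{j-1}R_1$. For positive $y$ this space lies in $\mathcal B_j(1)$. At $y=X_1+\dots+X_n$,
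$$y^{j-1}\sum_i c_iX_i=(j-1)!\sum_{|S|=j}\Big(\sum_{i\in S}c_i\Big)X^S .$$
If $j=n$, this gives $\rho_n=1$. Suppose that $j<n$ and that the right side vanishes. Comparing sets that differ by one exchange shows that all $c_i$ are equal, and hence zero. Thus $t=n$, and Lemma 3 applies. ∎

### B.4 Blocks That Use Their Denominators

Fix $j\ge3$, $\ell\ge2$ and $r\ge1$. For a tuple of linear forms
$$\theta=(z_1,\dots,z_\ell,\;u_1,\dots,u_r,\;v_1,\dots,v_r),$$
define
$$T(\theta)=\sum_{|\alpha|=j-2}\ \sum_{i=1}^r\big(z^\alpha u_iR_1+z^\alpha v_iR_1\big).\tag{2}$$
Here $\alpha\in\mathbb Z_{\ge0}^\ell$ and $z^\alpha=\prod_s z_s^{\alpha_s}$. The number of exponents $\alpha$ in the sum is
$$w=\binom{j+\ell-3}{\ell-1}\ge\ell .$$
In particular, $t=\max_\theta\dim T(\theta)$ is at most $2rwn$.

**Lemma 5 (Cost of a block).** *If $z_1,\dots,z_\ell$ are positive, then $T(\theta)\subseteq\mathcal B_j\big((w+1)(r+1)\big)$.*

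*Proof.* We first work in the ordinary polynomial ring $\mathbb R[Z_1,\dots,Z_\ell]$, whose forms of degree $j-2$ make up a space of dimension $w$. The powers $Y^{j-2}$ of positive linear forms $Y$ span this space. Indeed, a nonzero linear functional evaluated at $Y^{j-2}$ is a nonzero polynomial in the coefficients of $Y$, and it cannot vanish on an open set.

Choose positive $Y_1,\dots,Y_w$ whose $(j-2)$-th powers form a basis. Each coordinate of $Y^{j-2}$ in this basis is a nonzero polynomial in the coefficients of $Y$. We can therefore choose a positive $Y_0$ at which none of these coordinates vanishes.

Substituting $z$ for $Z$ gives positive forms $y_0,\dots,y_w\in R_1$ and nonzero reals $\lambda_0,\dots,\lambda_w$ with
$$\sum_{s=0}^w\lambda_s\,y_s^{j-2}=0 .\tag{3}$$
Moreover, each $z^\alpha$ in (2) is a linear combination of the $y_s^{j-2}$. Every element of $T(\theta)$ can thus be written as
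$$G=\sum_{s=0}^w\lambda_s\,y_s^{j-2}\sum_{i=1}^r\big(u_iL_{si}+v_iL'_{si}\big),\qquad L_{si},L'_{si}\in R_1 .$$
Put
$$G_\epsilon=\frac1\epsilon\sum_{s=0}^w\lambda_s\,y_s^{j-2}\sum_{i=1}^r(u_i+\epsilon L'_{si})(v_i+\epsilon L_{si}).$$
By Lemma 2, each of the $w+1$ outer summands lies in $\mathcal B_j(r+1)$. The coefficient of $1/\epsilon$ is
$$\Big(\sum_s\lambda_sy_s^{j-2}\Big)\Big(\sum_iu_iv_i\Big),$$
which vanishes by (3). Hence $G_\epsilon\to G$ as $\epsilon\to0$. ∎

**Lemma 6 (Dimension of a block).** *Let $q\ge2$ satisfy $\ell q+2r\le n$. Let $w^*$ be the number of exponents $\alpha$ in (2) whose entries are all at most $q-2$. Then*
$$t\ge2r\,\ell(q-1)\,w^* .$$

*Proof.* Choose disjoint sets $Q_1,\dots,Q_\ell\subseteq[n]$ of size $q$, and mark one index in each. Set $z_s=\sum_{e\in Q_s}X_e$. Take the $u_i$ and $v_i$ to be $2r$ distinct variables with indices outside these sets.

Consider the elements $u\,z^\alpha X_e$ of $T(\theta)$, where

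- $u$ is one of these $2r$ variables,
- $\alpha$ is one of the exponents counted by $w^*$, and
- $e$ is one of the $\ell(q-1)$ unmarked indices in $\bigcup_sQ_s$.

We show that they are linearly independent.

Say that $S\subseteq\bigcup_sQ_s$ has *type* $\beta$ if $|S\cap Q_s|=\beta_s$ for every $s$. If $e\in Q_s$ and $\beta$ is obtained from $\alpha$ by adding 1 to its $s$-th entry, then
$$z^\alpha X_e=\alpha_1!\cdots\alpha_\ell!\sum_{\substack{S\ni e\\ S\text{ of type }\beta}}X^S .$$
Elements with different pairs $(u,\beta)$ involve disjoint sets of monomials, so we may fix $u$ and $\beta$. The index $e$ then determines $\alpha$.

Take a vanishing linear combination, and absorb the factorials into its coefficients $c_e$. Set $c_e=0$ for the indices that do not occur, including the marked ones. Then
$$\sum_{e\in S}c_e=0\qquad\text{for every }S\text{ of type }\beta .$$
Suppose that $e\in Q_s$ occurs. Then $\beta_s\ge1$ and all entries of $\beta$ are at most $q-1$. Some set of type $\beta$ therefore contains $e$ and omits the marked index of $Q_s$. Exchanging these two indices gives another set of type $\beta$. Subtracting the two equations yields $c_e=0$. ∎

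Lemmas 3, 5 and 6 together give, whenever $w^*\ge1$,
$$\rho_j\le(w+1)(r+1)\left(\frac{\binom nj}{2r\,\ell(q-1)\,w^*}+2rwn\right).\tag{4}$$

### B.5 Upper Bounds in Theorem 1

Lemmas 1 and 4 give $M(n,d)\le m/n+dn$.

For the asymptotic bound, fix $r\ge5$ and let $n\to\infty$. All error terms below may depend on $r$, but they are uniform in $j$ and $d$. We apply (4) with $2\le\ell\le r$ and $q=\lfloor(n-2r)/\ell\rfloor$, so that $\ell(q-1)\ge n-4r$. Whenever $w\ge r$, we also have
$$\frac{(w+1)(r+1)}{wr}\le\Big(1+\frac1r\Big)^2 .$$

**Degrees $j\le2$.** By Lemma 2, $\rho_1+\rho_2=O(n)$.

**Degrees $3\le j\le r$.** Take $\ell=r$. Then $r\le w=O(1)$, and $w^*=w$ once $q\ge r$. Inequality (4) gives
$$\rho_j\le\Big(\big(1+\tfrac1r\big)^2+o(1)\Big)\frac{1}{2n}\binom nj+O(n).$$

**Degrees $r<j\le n/2+n^{2/3}$.** Take $\ell=2$, so that $w=j-1\ge r$. If $j\le q$, then $w^*=w$. If $j>q$, then
$$w^*=w-2(j-q),\qquad w\ge q\ge n/2-r-1,\qquad j-q=O(n^{2/3}).$$
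In both cases $w^*=(1-o(1))w$. Since $w\le n$, inequality (4) gives
$$\rho_j\le\Big(\big(1+\tfrac1r\big)^2+o(1)\Big)\frac{1}{2n}\binom nj+O(n^3).$$

**Degrees $j>n/2+n^{2/3}$.** By Lemma 4 and Hoeffding's inequality [7], these degrees together contribute at most
$$\frac{2^ne^{-2n^{1/3}}}{n}+n^2 .$$
They occur only when $m\ge2^{n-1}$, so their contribution is $o(m/n)$.

**Summation.** If $3\le d\le r$, the additive errors total $O(n)$, while $m\ge\binom n3$. If $d>r$, the additive errors from the first three ranges total $O(n^4)$, while $m\ge\binom n6$. In both cases they are $o(m/n)$. Lemma 1 therefore gives
$$M(n,d)\le\Big(\big(1+\tfrac1r\big)^2+o(1)\Big)\frac m{2n}$$
uniformly in $3\le d\le n$. Since $r$ is arbitrary, the upper bound follows. ∎

### B.6 Lower Bound in Theorem 1

We use two results.

**Warren's bound [13].** Let $N\ge p\ge1$ and $\Delta\ge1$. Any $N$ real polynomials of degree at most $\Delta$ in $p$ variables take at most $(4e\Delta N/p)^p$ sign vectors in $\{-1,+1\}^N$.

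**Counting threshold functions [2].** Let $\mathcal N(n,d)$ be the number of $n$-bit functions of threshold degree at most $d$. Uniformly in $1\le d\le n$,
$$\log_2\mathcal N(n,d)=(1-o(1))\,\log_2\left(2\sum_{i=0}^{m-1}\binom{2^n-1}{i}\right).\tag{5}$$
For $d=o(\log n)$, and in particular for fixed $d$, this already follows from [3, Theorem 1.1].

**Lemma 7 (Counting $H$-head functions).** *For $n\ge11$ and $H\ge0$, at most $2^{n(2nH+1)}$ functions satisfy $H^*(f)\le H$.*

*Proof.* The case $H=0$ is clear, so let $H\ge1$. Padding with zero atoms, we may assume that there are exactly $H$ heads.

Evaluating the denominators in (1) at $x=0$ shows that $c_h>0$, so we can rescale to $c_h=1$. Subtracting the constant $a_h$ from each atom and absorbing it into $c$ puts the score in the form
$$S(x)=c+\sum_{h=1}^H\frac{\widetilde A_h^\top x}{1+C_h^\top x}.$$
This expression has $p=2nH+1$ parameters. Decreasing $c$ slightly makes $S$ nonzero on the cube without changing the represented function.

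For each $x$, multiplying by the positive denominators gives a polynomial of degree at most $H+1$ in the parameters, with the same sign as $S(x)$. If $2^n\ge p$, Warren's bound limits the number of sign vectors to
$$\left(\frac{4e(H+1)2^n}{2nH+1}\right)^p\le\left(\frac{4e}{n}\,2^n\right)^p\le2^{np}.$$
If $2^n<p$, the total number of Boolean functions is less than $2^p$. ∎

Let $2\le d\le n$. Since
$$\binom{2^n-1}{m-1}\ge\left(\frac{2^n-1}{m-1}\right)^{m-1}\ge\left(\frac{2^n}{m}\right)^{m-1}=2^{\kappa n(m-1)},$$
equation (5) gives $\log_2\mathcal N(n,d)\ge(\kappa-o(1))nm$. Put
$$H_0=\frac{\log_2\mathcal N(n,d)-2n}{2n^2}\;\ge\;(\kappa-o(1))\frac m{2n}.\tag{6}$$
By Lemma 7, at most $2^{-n}\mathcal N(n,d)$ functions have $H^*(f)\le H_0$. This completes the proof of Theorem 1. ∎

**Proof of Corollary 1.** For $d<n/2$, comparison with a geometric series and the entropy bound for binomial sums give
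$$\binom nd\le m\le\frac{n-d}{n-2d}\binom nd,\qquad\kappa\ge1-h_2(d/n),$$
where $h_2$ is the binary entropy function.

If $d=o(n)$, then $m=(1+o(1))\binom nd$ and $\kappa\to1$. If $d\le(\frac12-\varepsilon)n$, then $m=\Theta_\varepsilon\big(\binom nd\big)$ and $\kappa\ge1-h_2(\frac12-\varepsilon)>0$. Both claims follow from Theorem 1 for $d\ge3$. The case $d=2$ follows from Theorem 2. ∎

### B.7 Separation at Threshold Degree Two

We prove Theorem 2. Lemmas 1 and 2 give
$$M(n,2)\le\rho_1+\rho_2\le\lfloor n/2\rfloor+2 .$$
For $d=2$ we have $m=(1+o(1))n^2/2$ and $\kappa\to1$, so (6) gives $M(n,2)\ge(\frac14-o(1))n$.

**Threshold degree of $\mathrm{INT}_k$.** The definition gives $\deg_\pm(\mathrm{INT}_k)\le2$. Write $\mathbf 1_i$ for the $i$-th unit vector. The inputs $(\mathbf 1_1,\mathbf 1_1)$ and $(\mathbf 1_2,\mathbf 1_2)$ have label 1, while $(\mathbf 1_1,\mathbf 1_2)$ and $(\mathbf 1_2,\mathbf 1_1)$ have label 0. The two pairs have the same sum, so no affine function separates them.

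**Head complexity of $\mathrm{INT}_k$.** Suppose that $H\ge1$ heads represent $\mathrm{INT}_k$. As before, we may assume that the score is nowhere zero. At the input $(\mathbf a,\mathbf 1_i)$ the label is $a_i$, and by (1) the score has the form
$$c+\sum_{h=1}^H\frac{\xi_h(\mathbf a)+\beta_{hi}}{\zeta_h(\mathbf a)+\gamma_{hi}},$$
where the numbers $\beta_{hi}$ and $\gamma_{hi}$ do not depend on $\mathbf a$.

Clearing the positive denominators gives $k$ fixed polynomials, one for each $i$, of degree at most $H$ in the $2H$ variables $\xi_h,\zeta_h$. As $\mathbf a$ ranges over $\{0,1\}^k$, these polynomials take all $2^k$ sign vectors. If $2H\le k$, Warren's bound gives $2^k\le(2ek)^{2H}$, that is,
$$H\ge\frac{k}{2\log_2(2ek)} .$$
If $2H>k$, this inequality holds trivially. ∎
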